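# Unbiased Multilevel Estimation of Rare Events without Nestedness or Burn-in

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel subset simulation works with failure domains that are computed on different meshes and need not be nested. Ullmann and Papaioannou bounded its bias and variance by $\mathcal O(N^{-1})$, assuming that every MCMC sample follows its target distribution exactly. We modify the estimator so that each chain runs for a fixed number of returns to the overlap of two domains. For domains fixed in advance and ergodic kernels, the new estimator is unbiased without burn-in. If the overlaps are bounded below and the numbers of returns exceed a multiple of the relaxation times, we bound the relative variance in terms of the symmetric differences of neighbouring domains.

With uniform bounds on the relaxation times and on the logarithmic slope of the response distribution, we derive a complexity theorem that needs only a tail bound for the discretisation error. When this error decays fast enough relative to the cost, the discretisation bias is removed as well. For a one-dimensional lognormal flow cell we verify all hypotheses and estimate the exact failure probability $P_F$ without bias, to relative error $\varepsilon$, at expected cost $\mathcal O(\varepsilon^{-2}\log^6(1/P_F))$.

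**Keywords:** reliability, subset simulation, Markov chain Monte Carlo, Kac's formula, selective refinement

**Mathematics Subject Classification:** 65C05, 65C40, 60J22, 65N30

## 1 Introduction

We consider small failure probabilities of systems whose response can only be approximated, such as flow through a random porous medium. Crude Monte Carlo needs of the order of $1/P_F$ samples, each of which requires the solution of a discretised PDE. Subset simulation [2] reduces the number of samples by passing through nested intermediate domains. Ullmann and Papaioannou [20] also reduce the cost per sample, by defining the early domains on coarse meshes. This destroys nestedness. Their main statistical result [20, Prop. 3.3] bounds bias and variance by $\mathcal O(N^{-1})$ for $N$ samples per level, on the assumption that burn-in produces exact samples. The dependence on the number of levels and on mixing is not quantified.

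For nested domains with fixed thresholds, splitting is unbiased [5]. Finite-sample bounds for the related waste-free sampler [8] are given in [16]: with $L$ levels and reversible kernels of relaxation time $\tau$, relative error $\varepsilon$ is reached with probability $3/4$ in $\mathcal O(L^3\tau\varepsilon^{-2})$ steps. This analysis needs a bounded $\chi^2$-divergence between consecutive targets, which is infinite without nestedness. Neal's linked importance sampling [18] is unbiased even for non-nested supports, and is the closest predecessor of our algorithm. We know of no finite-sample variance bound for it in terms of mixing.

Other multilevel methods avoid the difficulty. In [21] the indicator functions are smoothed. Elfverson, Scheichl, Weissmann and DiazDelaO [11] restore nestedness and obtain complexity bounds with the selective refinement of [10]. They assume an almost sure bound on the discretisation error, as do the particle method [3] and the error analysis [22]. Such bounds generally fail for lognormal coefficients, and [11, §2] leaves the extension to $L^p$ or high-probability bounds open. The adaptive method of [12] allows $L^p$ errors, but it samples from the input distribution and controls the absolute error.

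This paper makes three contributions.

- **Theorem 3.1** treats arbitrary domains fixed in advance. For ergodic kernels our estimator has zero bias. Under bounds on overlaps and relaxation times, and for long enough chains, we bound its variance and cost with constants that depend only on the overlap. The kernels need not be reversible. Relative root mean square error $\varepsilon$ then takes $\mathcal O(L^2\tau\varepsilon^{-2})$ expected steps, and levels on which the domain changes little contribute little variance.
- **Theorem 4.1** gives, for our estimator, the extension asked for in [11]. It assumes a tail bound for the error, a bound on the logarithmic slope of the response distribution, and bounded relaxation times. The exponent of $\varepsilon$ is that of [12], now for the relative error of a rare event. In the fast-convergence regime the estimator is unbiased for the exact model. In the slow-convergence regime its cost is optimal for small $\varepsilon$ (Proposition 4.2).
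- **Corollary 5.2** verifies every hypothesis, including mixing, for a one-dimensional flow cell.

In §2 we recall the setting. The estimator is introduced in §3, and its complexity is studied in §4. The application follows in §5 and conclusions in §6. Theorem 3.1 is proved in Appendix A.

## 2 Background

### 2.1 Problem setting

Let the input $\theta$ have law $\mu$ on a standard Borel space $\Theta$. Given a limit state function $G$, we seek $P_F=\mu(F)\in(0,1)$, where $F=\{G\le0\}$. We can evaluate approximations $G_h$ with mesh size $h$. We write $\pi(g)=\int g\,d\pi$, and $I_A$ for the indicator function of $A$.

For standard Gaussian inputs, [20] samples from $\mu(\cdot|F_\ell)$ with the preconditioned Crank–Nicolson (pCN) kernel. It proposes
$$\theta'=\gamma\theta+\sqrt{1-\gamma^2}\,\xi,\qquad \xi\sim\mu,\tag{2.1}$$
and accepts if $\theta'\in F_\ell$.

### 2.2 Multilevel subset simulation

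Let $F_\ell=\{G_{h_\ell}\le c_\ell\}$ for $\ell=1,\dots,L$, with $c_L=0$. The estimator of [20] replaces each factor in
$$\mu(F_L)=\mu(F_1)\prod_{\ell=2}^L\frac{\mu(F_\ell|F_{\ell-1})}{\mu(F_{\ell-1}|F_\ell)}\tag{2.2}$$
by a sample mean. Its analysis rests on Assumption A3 of that paper, that all MCMC samples have their target distribution.

**Remark 2.1** For pCN with $0<\gamma<1$, no finite burn-in achieves this from seeds drawn exactly from the overlap. Let $\pi=\mu(\cdot|F_\ell)$, $A=F_{\ell-1}\cap F_\ell$ and $a=\pi(A)\in(0,1)$. The proposal operator has eigenvalues $\gamma^k>0$, and rejection adds a nonnegative multiplication operator. Hence the kernel $K$ is self-adjoint and positive definite on $L^2(\pi)$. A chain started from $\pi(\cdot|A)$ therefore satisfies, for every $t$,
$$\operatorname{Prob}(X_t\in A)=a+a^{-1}\langle I_A-a,\,K^t(I_A-a)\rangle_\pi>a.$$

### 2.3 Markov kernels

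Let $K$ leave $\pi$ invariant, and let $L^2_0$ be the mean-zero subspace of $L^2(\pi)$. We call $K$ *ergodic* if $I-K$ is injective on $L_0^2$. It has *relaxation time at most* $\tau\ge1$ if $I-K$ has an inverse on $L^2_0$ of norm at most $\tau$, cf. [6]. For reversible kernels this means a spectral gap of at least $1/\tau$. If a burn-in of length $L_b$ gave exact samples from every seed, one could take $\tau=L_b$.

The averaged kernel $K^{[s]}=s^{-1}\sum_{i=1}^sK^i$ equals $s^{-1}K(I-K^s)(I-K)^{-1}$ on $L_0^2$. Thus
$$\|K^{[s]}\|_{L^2_0}\le2\tau/s.\tag{2.3}$$

We use Kac's formula [14] in the following form. Let $K$ be ergodic, $\pi(A)>0$ and $X_0\sim\pi(\cdot|A)$. The time $T$ of the $N$-th return to $A$ is almost surely finite, and
$$X_T\sim\pi(\cdot|A),\qquad \mathbb E\sum_{t=0}^{T-1}g(X_t)=\frac{N\pi(g)}{\pi(A)}\tag{2.4}$$
for every nonnegative or integrable $g$. This formula is used to construct MCMC samplers in [9].

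## 3 Excursion estimator

### 3.1 Basic idea

Fix domains $F_0=\Theta,F_1,F_2,\dots$ and *links* $A_0=\Theta$ and $A_\ell\subseteq F_{\ell-1}\cap F_\ell$ of positive measure. Put
$$\pi_\ell=\mu(\cdot|F_\ell),\qquad\nu_\ell=\mu(\cdot|A_\ell),\qquad P_\ell=\mu(A_\ell).$$
Let $K_\ell$ be a kernel on $F_\ell$ that leaves $\pi_\ell$ invariant, with $K_0(\theta,\cdot)=\mu$.

Start a $K_\ell$-chain from $\nu_\ell$ and stop it at its $N$-th return to $A_\ell$. By (2.4), its expected number of visits to $A_{\ell+1}$ is $NP_{\ell+1}/P_\ell$, and the mean measure of these visits is proportional to $\nu_{\ell+1}$. One run thus supplies both a factor of the estimate and the next seed. The random denominators of (2.2) disappear.

### 3.2 Implementation

As in [18], a chain normally hands a single state to the next level. Unusually large factors are split, and unusually small ones undergo Russian roulette. This is the weight window technique of particle transport [4].

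**Algorithm 1** Excursion estimator

Input: $p_0\in(0,1]$ and positive integers $N_0,N_1,\dots$

1. Generation $0$ consists of one seed $\theta\sim\mu$ with weight $1$.
2. For $\ell=0,1,\dots$, treat each seed $\theta$ of generation $\ell$, with weight $\omega$, independently:
   - Run a $K_\ell$-chain from $X_0=\theta$ until the time $T$ of its $N_\ell$-th return to $A_\ell$.
   - Put $\mathcal T=\{0\le t<T:X_t\in A_{\ell+1}\}$ and $W=|\mathcal T|/N_\ell$. Let $w$ be the point of $[p_0/2,\,2/p_0]$ nearest to $W$.
   - Round $W/w$ up or down at random, preserving its mean. Create this many seeds of generation $\ell+1$. Each has weight $\omega w$ and position $X_t$, with $t$ drawn independently and uniformly from $\mathcal T$.
3. Return $\widehat P_\ell$, the total weight of generation $\ell$.

### 3.3 Statistical properties

Unbiasedness needs only ergodicity. For the quantitative statements we assume the following.

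**B1.** For every $\ell$ we have $\pi_\ell(A_\ell)\ge p_0$ and $\pi_\ell(A_{\ell+1})\ge p_0$, and $K_\ell$ has relaxation time at most $\tau_\ell$.

Define
$$v_\ell=\frac{\tau_\ell\,\pi_\ell(A_\ell\triangle A_{\ell+1})}{N_\ell},\qquad V_\ell=\sum_{j\le\ell}v_j,\qquad\zeta_\ell=\sum_{j\le\ell}2^{j-\ell}\sqrt{v_j}.$$
Let $\chi_\ell(\theta)$ bound the expected cost of testing whether $\theta$ lies in $A_\ell$ and in $A_{\ell+1}$, and of making one $K_\ell$-transition from $\theta$.

**Theorem 3.1** *(a) If the kernels are ergodic, then $\mathbb E[\widehat P_\ell]=P_\ell$ for all $\ell$ and all choices of $p_0,N_0,N_1,\dots$*

*Now assume B1. There are constants $C_0,C\ge1$, depending only on $p_0$, such that the following bounds hold whenever $N_j\ge C_0\tau_j$ for all $j$.*

*(b) The relative variance satisfies*
$$\mathbb V[\widehat P_{\ell+1}]/P_{\ell+1}^2\le e^{CV_\ell}-1.$$

*(c) Consecutive estimates satisfy*
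$$\mathbb E\big[(\widehat P_{\ell+1}/P_{\ell+1}-\widehat P_\ell/P_\ell)^2\big]\le Ce^{CV_\ell}\zeta_\ell\sqrt{v_\ell}.$$

*(d) The expected cost of the chains of generation $\ell$ is at most*
$$Ce^{CV_\ell}N_\ell\big(\|\chi_\ell\|_{L^1(\pi_\ell)}+\zeta_\ell\|\chi_\ell\|_{L^2(\pi_\ell)}\big).$$

*Proof.* See Appendix A. □

The counterpart of [20, Prop. 3.3] is a special case.

**Corollary 3.2** *Given $F_1,\dots,F_L$, put $F_{-1}=\Theta$, $F_{L+1}=F_L$ and $A_\ell=F_{\ell-1}\cap F_\ell$. Assume B1 for $\ell\le L$, and take $N_\ell=N\ge C_0\sum_{j=0}^L\tau_j$. Then $\mathbb E[\widehat P_{L+1}]=\mu(F_L)$ and*
$$\frac{\mathbb V[\widehat P_{L+1}]}{\mu(F_L)^2}\le\frac CN\sum_{\ell=0}^L\tau_\ell\,\mu(F_{\ell-1}\triangle F_{\ell+1}\,|\,F_\ell).$$
*Each level uses at most $CN$ transitions in expectation. The constant $C$ depends only on $p_0$.*

*Proof.* We have $A_\ell\triangle A_{\ell+1}=F_\ell\cap(F_{\ell-1}\triangle F_{\ell+1})$, $V_L\le1$ and $\zeta_\ell\le2$. Apply Theorem 3.1 with $\chi_\ell=1$. □

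## 4 Discretisation error and computational cost

### 4.1 Assumptions

We now estimate $P_F$ itself.

**B2.** There are $\alpha,m,\psi>0$ and $p\in(m/\alpha,\infty]$ such that, for $0<h\le1$, an evaluation of $G_h$ costs at most $h^{-m}$, and
$$\mu(|G-G_h|>x\psi h^\alpha)\le P_F\,x^{-p}\qquad(x\ge1).$$
For $p=\infty$ this means $|G-G_h|\le\psi h^\alpha$ almost surely.

**B3.** There is $\lambda\ge1/\psi$ such that
$$\mu(G\le c+s)\le e^{\lambda s}\mu(G\le c)\qquad(c\ge-2/\lambda,\ s\ge0).$$
We are given thresholds $\infty=c_0>c_1>\dots>c_n=0$ with $\mu(G\le c_\ell)\ge\mu(G\le c_{\ell-1})/10$.

**B4.** On each sublevel set $\{G_h\le c\}$ used in (4.1) below, we have a kernel that preserves the conditional law, has relaxation time at most $\tau$, and costs at most $h^{-m}$ per step.

If $\|G-G_h\|_{L^\rho}\le M_\rho h^\alpha$ for some $\rho\ge p$, then Markov's inequality gives B2 with $\psi=M_\rho P_F^{-1/\rho}$. If $M_\rho$ grows polynomially in $\rho$, the choice $\rho=\max(p,\log(1/P_F))$ makes $\psi$ polylogarithmic in $1/P_F$.

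The inequality in B3 makes the distribution function of $G$ continuous on $[0,\infty)$. Suitable thresholds therefore exist with $n=\lceil\log_{10}(1/P_F)\rceil$. One may also descend from above the median of $G$ in steps of $1/\lambda$.

Put
$$q=m/\alpha,\qquad r=q(1+1/p).$$

### 4.2 Modified estimator

Multiplying $G$, $G_h$, $\psi$ and the thresholds by $\lambda$, we may assume $\lambda=1$ and $\psi\ge1$. For $0\le j\le k$ define
$$\eta_{jk}=\frac{2^{-k}}{100(k-j+1)^2},\qquad\psi h_{jk}^\alpha=2^{-j}\eta_{jk}^{1/p},\qquad G^{j,k}=G_{h_{jk}}.$$

We define a set $U_k$ by selective refinement [10, 12]. Evaluate $G^{0,k}(\theta),G^{1,k}(\theta),\dots$ and stop at the first $j$ with $|G^{j,k}(\theta)|>2^{-j}$, or at $j=k$. Put $\theta$ in $U_k$ if the last value is nonpositive. The domains and links are
$$\begin{aligned}F_\ell&=\{G^{0,0}\le c_\ell+1\},&A_\ell&=F_\ell,&&1\le\ell\le n,\\ F_{n+k}&=\{G^{0,k}\le1\},&A_{n+k}&=F_{n+k-1}\cap U_k,&&k\ge1.\end{aligned}\tag{4.1}$$
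The links are admissible because $U_k\subseteq F_{n+k}$. Each of these domains may miss part of $F$, and they need not be nested.

For $\ell\ge1$ let $K_\ell=K^{[s]}$, where $K$ is the kernel from B4 and $s=\lceil4\tau\rceil$. By (2.3) we may take $\tau_\ell=2$. Run Algorithm 1 with $p_0=1/100$, with $N_\ell=\lceil2C_0\rceil(n+1)$ for $\ell\le n$, and with $N_\ell=\lceil2C_0\rceil$ afterwards.

We stop at a random level, following [17, 19]. Suppose $r\ne2$ and $\varepsilon\in(0,1)$. Put $k_*=\infty$ if $r<2$, and $k_*=\lceil\log_2(14/\varepsilon)\rceil$ if $r>2$. Let $\beta=\frac12\min(1-q/p,\,|r-2|)$. Draw an independent integer $J\le k_*$ with
$$\operatorname{Prob}(J\ge k)=u_k:=2^{-k+\beta\min(k,\,k_*-k)},\qquad0\le k\le k_*,$$
and return
$$\widehat P_F=\widehat P_n+\sum_{k=1}^J\frac{\widehat P_{n+k}-\widehat P_{n+k-1}}{u_k}.\tag{4.2}$$
Like other estimators of this type, $\widehat P_F$ can be negative.

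### 4.3 Complexity

**Theorem 4.1** *Assume B2–B4 and $r\neq2$. The following holds with constants $C$ that depend only on $p$ and $q$.*

*(a) If $r<2$, then $\mathbb E[\widehat P_F]=P_F$ and $\mathbb V[\widehat P_F]\le CP_F^2$, and the expected cost is at most $C(\lambda\psi)^q\tau n^2$.*

*(b) In both cases, the mean of $\lceil C\varepsilon^{-2}\rceil$ independent copies of $\widehat P_F$ has root mean square error at most $\varepsilon P_F$. Its expected cost is at most*
$$C(\lambda\psi)^q\big(\tau n^2\varepsilon^{-2}+\varepsilon^{-r}\big).\tag{4.3}$$

If $r=2$, one can lower $p$ slightly and apply (b), with an arbitrarily small loss in the exponent.

*Proof.* We keep the normalisation $\lambda=1$.

*Geometry.* Let $\Omega_k=\bigcup_{j\le k}\{|G-G^{j,k}|>2^{-j}\}$. By B2,
$$\mu(\Omega_k)\le P_F\sum_{j\le k}\eta_{jk}\le2^{-k}P_F/50.$$
Outside $\Omega_k$, the set $\{G^{0,k}\le c+1\}$ lies between $\{G\le c\}$ and $\{G\le c+2\}$. For $c\ge0$, B3 therefore gives
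$$0.98\,\mu(G\le c)\le\mu(G^{0,k}\le c+1)\le7.5\,\mu(G\le c).\tag{4.4}$$

Outside $\Omega_k$, the sets $U_k$ and $F$ agree unless $|G|\le2^{1-k}$. Outside $\Omega_{k-1}$ we have $F\subseteq F_{n+k-1}$. Hence, for $k\ge1$,
$$A_{n+k}\triangle F\subseteq\Omega_{k-1}\cup\Omega_k\cup\{|G|\le2^{1-k}\}.$$
By B3, $\mu(|G|\le s)\le(e^s-e^{-s})P_F\le3sP_F$ for $0<s\le1$, and $\mu(G<-1)\ge P_F/e$. It follows that
$$\mu(A_{n+k}\triangle F)\le7\cdot2^{-k}P_F,\qquad\mu(A_{n+k})\ge(e^{-1}-0.03)P_F\ge P_F/3.\tag{4.5}$$
Together, (4.4) and (4.5) give B1 with $p_0=1/100$. They also give
$$v_{n+k}\le C2^{-k},\qquad V_\ell\le C,\qquad\zeta_\ell\le C,\qquad\zeta_{n+k}\le C2^{-k/2}.$$

*Mean and variance.* Put $Z_\ell=\widehat P_\ell/P_\ell$. Then
$$\widehat P_{\ell+1}-\widehat P_\ell=P_{\ell+1}(Z_{\ell+1}-Z_\ell)+(P_{\ell+1}-P_\ell)Z_\ell.$$
Theorem 3.1(b), (c) and (4.4), (4.5) yield $\|\widehat P_n\|_{L^2}\le CP_F$ and $\|\widehat P_{n+k}-\widehat P_{n+k-1}\|_{L^2}\le C2^{-k/2}P_F$. Since $J$ is independent of the chains,
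$$\|\widehat P_F\|_{L^2}\le CP_F\Big(1+\sum_{k=1}^{k_*}(2^{-k}/u_k)^{1/2}\Big)\le CP_F.$$
The series converges absolutely in $L^2$, so we may take expectations term by term. By Theorem 3.1(a) the sum telescopes. For $r<2$ the mean is $\lim_kP_{n+k}=P_F$. For $r>2$ it is $P_{n+k_*}$, which is within $\varepsilon P_F/2$ of $P_F$. This proves the error statements.

*Cost.* Since $q<p$, an evaluation of $G^{j,k}$ costs at most $C\psi^q2^{jq+kq/p}(k-j+1)^2$. By Theorem 3.1(d), generations $0,\dots,n$ cost at most $C\psi^q\tau n^2$ in total.

In generation $n+k$, $k\ge1$, a state requires $\mathcal O(\tau)$ evaluations of $G^{0,k}$, one of $G^{0,k-1}$, and the tests for $U_k$ and $U_{k+1}$. Stage $j\ge2$ of either test is reached only on $\Omega_k\cup\Omega_{k+1}\cup\{|G|\le2^{2-j}\}$. Thus every stage $j\le k+1$ is reached with $\pi_{n+k}$-probability at most $C2^{-j}$. Its contribution to $\|\chi_{n+k}\|_{L^1}+\zeta_{n+k}\|\chi_{n+k}\|_{L^2}$ is at most its cost times $C(2^{-j}+2^{-k/2}2^{-j/2})\le C2^{-j}$. By Theorem 3.1(d), the generation costs at most
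$$C\psi^q2^{kq/p}\Big(\tau(k+1)^2+\sum_{j=0}^k2^{j(q-1)}(k-j+1)^2\Big)\le C\psi^q\big(\tau(k+1)^32^{kq/p}+2^{k(r-1)}\big).$$
Here the sum is at most $C2^{k(q-1)}$ if $q>1$, and at most $(k+1)^3$ otherwise.

This generation is run only if $k<k_*$, and then with probability $u_{k+1}\le u_k$. By the choice of $\beta$, the weighted sum over $k$ is at most $C\psi^q\tau$ if $r<2$. It is at most $C\psi^q(\tau+2^{k_*(r-2)})$ if $r>2$. This completes (a), and multiplying by the number of copies gives (4.3). □

### 4.4 Optimality of the discretisation term

The second term of (4.3) contains neither $\tau$ nor $n$. It is unavoidable.

**Proposition 4.2** *Fix $\alpha,m,p,\lambda,\psi$ as in B2 and B3, and let $0<P_*\le1/4$ and $0<\varepsilon\le1/20$. There are two problems with one Gaussian input and $P_F\in[P_*,2P_*]$ that satisfy B2–B4, with common thresholds and $n,\tau=\mathcal O(\log(1/P_*))$, and have the following property.*

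*Suppose an algorithm accesses the problem only by evaluating $G_h$ at price $h^{-m}$, and has relative root mean square error at most $\varepsilon$ on both problems. Then its expected cost on one of them is at least $c(\lambda\psi)^q\varepsilon^{-r}$, where $c=c(p,q)>0$.*

*Proof.* Normalise $\lambda=1$ and put $s=20\varepsilon$. Let $\Phi$ be the standard normal distribution function. The first problem is $G=2\log(\Phi(\theta)/P_*)$, with $G_h=G$ for all $h$. Thus $\mu(G\le c)=\min(1,P_*e^{c/2})$.

Let $\Gamma$ be the continuous function that is the identity outside $(-s,2s)$, vanishes at $s$, and is linear on $[-s,s]$ and on $[s,2s]$. The second problem is $G'=\Gamma(G)$, with failure probability $P_*e^{s/2}$. Define $h_*$ by $\psi h_*^\alpha=s(3s)^{1/p}$. Put $G'_h=G$ for $h\ge h_*$, and $G'_h=G'$ otherwise.

We have $|G-G'|\le s$ and $\mu(G\ne G')\le P_*(e^s-e^{-s/2})\le3sP_*$. For $h\ge h_*$, the inequality $x\psi h^\alpha<s$ implies $3s\le x^{-p}$, so B2 holds. Since $\Gamma^{-1}$ is 2-Lipschitz and $G'\le G$, B3 holds for both problems with the integer thresholds from $\lceil2\log(1/P_*)\rceil$ down to $0$. The relevant sublevel sets are intervals containing $(-\infty,\Phi^{-1}(P_*)]$. Lemma 5.1 below, with $R=1+|\Phi^{-1}(P_*)|$, gives B4.

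Run the algorithm on both problems with the same random numbers. By Chebyshev's inequality, each output has relative error at most $2\varepsilon$ with probability at least $3/4$. As $1+2\varepsilon<(1-2\varepsilon)e^{10\varepsilon}$, the outputs differ with probability at least $1/2$. The runs coincide until the first evaluation with $h<h_*$. Hence the expected cost is at least $h_*^{-m}/2=c\psi^q\varepsilon^{-r}$. □

So for $r>2$ and $\varepsilon^{r-2}\le1/(\tau n^2)$, the bound (4.3) cannot be improved in general by more than a constant factor.

## 5 Application: Rare events in a 1D flow cell

### 5.1 Mixing on convex domains

The next lemma follows the standard conductance method, which is applied to pCN with smooth targets in [1]. We use two published inequalities.

- If $\pi$ is a standard Gaussian conditioned on a convex set, then every measurable partition $S_1,S_2,S_3$ of that set satisfies $\pi(S_3)\ge c\operatorname{dist}(S_1,S_2)\pi(S_1)\pi(S_2)$, with an absolute constant $c>0$ [7].
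- If $K$ is reversible and $\int_SK(x,S^c)\,\pi(dx)\ge k\,\pi(S)\pi(S^c)$ for all $S$, then its spectral gap is at least $k^2/8$ [15].

**Lemma 5.1** *Let $F\subseteq\mathbb R^M$ be closed and convex, let $\xi$ be standard Gaussian, and let $R>1$ satisfy $\vartheta:=\operatorname{Prob}(R\xi\in F)>0$. The pCN kernel on $F$ with $\gamma=(R^2-1)/(R^2+1)$ has relaxation time at most $CR^2\vartheta^{-4}$, with an absolute constant $C$.*

*Proof.* Put $s=\sqrt{1-\gamma^2}=(1-\gamma)R\in[1/R,1]$. The proposal (2.1) equals $\gamma\theta+(1-\gamma)R\xi$. By convexity it is accepted with probability at least $\vartheta$. The proposal laws at $x$ and $y$ have total variation distance at most $|x-y|/(2s)$. So if $|x-y|\le\vartheta s$, the measures $K(x,\cdot)$ and $K(y,\cdot)$ share mass at least $\vartheta/2$.

For $S\subseteq F$, with complements taken in $F$, put
$$S_1=\{x\in S:K(x,S^c)<\vartheta/4\},\qquad S_2=\{x\in S^c:K(x,S)<\vartheta/4\},$$
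and let $S_3$ be the rest of $F$. Then $\operatorname{dist}(S_1,S_2)\ge\vartheta s$. Reversibility gives $\int_SK(x,S^c)\,\pi(dx)\ge\vartheta\pi(S_3)/8$.

If $\pi(S_1)<\pi(S)/2$ or $\pi(S_2)<\pi(S^c)/2$, then $\pi(S_3)\ge\pi(S)\pi(S^c)/2$. Otherwise the first inequality above gives $\pi(S_3)\ge c\vartheta s\,\pi(S)\pi(S^c)/4$. The second inequality therefore applies with $k=c'\vartheta^2/R$. □

### 5.2 Exceedance of the outflow

Consider $-(e^Zu')'=0$ on $(0,1)$ with $u(0)=1$ and $u(1)=0$. Here $Z$ is a centred Gaussian field with covariance $\sigma^2\exp(-|x-y|/l)$, without truncation. This is the one-dimensional version of [20, §6.2]. The outflow is $g=(\int_0^1e^{-Z}dx)^{-1}$, and failure means $g\ge e^t$. We take
$$G=t+\log\int_0^1e^{-Z}dx,\qquad G_h=t+\log\int_0^1e^{-Z_h}dx,$$
where $Z_h$ is the piecewise linear interpolant of $Z$ on the uniform mesh of size $h$. If $h$ is not a power of $1/2$, we round it down to one.

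We generate $Z$ by successive bisection from a sequence $\theta$ of independent standard normal variables. Since $Z$ is Markov, its nodal values are linear in the first $1+1/h$ inputs and can be computed in $\mathcal O(1/h)$ operations. The same is true of the cost of $G_h$. We count arithmetic operations, elementary functions and scalar random draws at unit cost.

**Corollary 5.2** *For $t\ge2$, the parameters of (4.2) can be chosen so that $\mathbb E[\widehat P_F]=P_F$ and $\mathbb V[\widehat P_F]\le CP_F^2$, with expected cost at most $C\log^6(1/P_F)$. The constant depends only on $\sigma$ and $l$. Averaging gives relative root mean square error $\varepsilon\in(0,1)$ at expected cost $\mathcal O(\varepsilon^{-2}\log^6(1/P_F))$.*

*Proof.* *Verification of B3.* The variable $Z(0)+Z(1)+l^{-1}\int_0^1Z\,dx$ has covariance $2\sigma^2$ with every $Z(x)$. Hence $Z=Z'+\sigma_0\xi$, where $\sigma_0>0$ is constant and $\xi$ is standard normal and independent of $Z'$. With $G'=t+\log\int e^{-Z'}dx$, we obtain
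$$\Psi(c):=\mu(G\le c)=\mathbb E\,\Phi\big((c-G')/\sigma_0\big).$$
The law of $G'-t$ does not depend on $t$, so $\Psi(-1)\ge e^{-Ct^2}$. By Jensen's inequality, failure implies $\int Z\,dx\ge t$. Therefore
$$t^2/(2\sigma^2)\le\log(1/P_F)\le Ct^2.\tag{5.1}$$

The function $\mathcal I=\Phi'\circ\Phi^{-1}$ is concave and satisfies $\mathcal I(y)\le Cy\sqrt{\log(e/y)}$. Thus $\Psi'\le\mathcal I(\Psi)/\sigma_0\le Ct\,\Psi$ on $[-1,\infty)$. So B3 holds with $\lambda=Ct\ge2$. The median of $G$ is $t+\mathcal O(1)$, and steps of $1/\lambda$ give $n\le Ct^2$.

*Verification of B4.* The function $G_h$ is convex in the first $1+1/h$ inputs. For $c\ge0$, the set $\{G_h\le c\}$ contains all inputs whose nodal values are at least $t$. Apply Lemma 5.1 with $R=t$, for which $\vartheta\ge\operatorname{Prob}(\min Z\ge1)>0$. This gives $\tau\le Ct^2$ for all $h$.

All other inputs are redrawn independently at each step, which preserves the bound on the relaxation time. They are generated only when a finer mesh needs them, as in [20, §5.2]. A step therefore costs $\mathcal O(1/h)$.

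*Verification of B2.* Let $[Z]$ be the Hölder seminorm of $Z$ with exponent $1/3$. By Fernique's theorem, $[Z]$ and $\sup|Z|$ have $L^\rho$ norms at most $C\sqrt\rho$. Moreover, $|Z-Z_h|\le[Z]h^{1/3}$ and $[Z_h]\le3[Z]$.

Let $\varrho=e^{-Z_h}/\int e^{-Z_h}dx$. We have $Z_h\le\min Z_h+1$ on an interval of length at least $\frac12\min(1,(3[Z])^{-3})$. Hence $\sup\varrho\le C(1+[Z])^3$. Since $G-G_h=\log\int e^{-(Z-Z_h)}\varrho\,dx$, Jensen's inequality and Hoeffding's lemma give
$$|G-G_h|\le\Big|\int(Z-Z_h)\varrho\,dx\Big|+\tfrac12[Z]^2h^{2/3}.$$

Let $\bar Z$ be the conditional mean of $Z$ given its nodal values. On each cell it solves $\bar Z''=\bar Z/l^2$, so $|\bar Z-Z_h|\le Ch^2\sup|Z|$. The bridges $Z-\bar Z$ on different cells are independent of each other and of the nodal values, and have pointwise variance at most $Ch$. Given the nodal values, $\int(Z-\bar Z)\varrho\,dx$ is therefore centred Gaussian with variance at most
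$$Ch\sum_{\text{cells}}\Big(\int_{\text{cell}}\varrho\,dx\Big)^2\le Ch^2\sup\varrho.$$
Altogether $\|G-G_h\|_{L^\rho}\le C\rho^{5/4}h^{2/3}$ for $\rho\ge2$. Taking $\rho=t^2$ and using (5.1), we obtain B2, up to a constant factor in the cost, with $\alpha=2/3$, $m=1$, $p=4$ and $\psi=Ct^{5/2}$.

Now $q=3/2$ and $r=15/8<2$. Theorem 4.1(a) bounds the cost by $C(t^{7/2})^{3/2}\,t^2\,t^4\le Ct^{12}$, and (5.1) completes the proof. □

## 6 Conclusions

Running each chain for a fixed number of returns makes multilevel subset simulation unbiased on non-nested domains, provided the domains are fixed and the kernels ergodic. Under B1 the variance contribution of a level is controlled by its relaxation time and the change of the domain. Under B2–B4 this gives the complexity bound (4.3) without almost sure error bounds.

The analysis does not cover thresholds chosen from the samples of the same run, and the constants have not been optimised. Mixing has been verified only for convex domains. For the two-dimensional flow cell of [20], B2–B4 remain hypotheses.

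## A Proof of Theorem 3.1

We first study one level and drop its index. Write $A=A_\ell$, $B=A_{\ell+1}$, $a=\pi(A)$, $b=\pi(B)$, $\nu=\nu_\ell$ and $\nu'=\nu_{\ell+1}$. The chain starts from $\nu$, and $\mathbb E_\theta$ denotes conditioning on $X_0=\theta$. Norms $\|\cdot\|_p$ of random variables refer to this chain and its offspring. Norms of functions on $F_\ell$, $A$ and $B$ refer to $\pi$, $\nu$ and $\nu'$, respectively. In this appendix $p\in\{2,4\}$, and $C$ depends only on $p_0$.

For $g$ on $F_\ell$ and $f$ on $B$, define
$$S(g)=\sum_{t<T}g(X_t),\qquad Y(f)=\frac a{Nb}S(fI_B),\qquad\widetilde w=\frac abw,\qquad H(f)=\widetilde w\sum_{\text{offspring }\theta'}f(\theta').$$
The offspring rule and (2.4) give
$$\mathbb E[H(f)\mid\text{chain}]=Y(f),\qquad\mathbb E[Y(f)]=\nu'(f).\tag{A.1}$$

### A.1 Unbiasedness

For a seed of generation $\ell$, put $\widetilde\omega=\omega/P_\ell$. Since $P_{\ell+1}/P_\ell=b/a$, its offspring have normalised weight $\widetilde\omega\widetilde w$. By (A.1) and induction,
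$$\mathbb E\sum_{i\in\text{generation }\ell}\widetilde\omega_if(\theta_i)=\nu_\ell(f)\qquad(f\ge0).\tag{A.2}$$
The weights are positive, so the seeds almost surely avoid any given $\nu_\ell$-null set. In particular, all chains of generation $\ell$ terminate, which justifies the induction step. Taking $f=1$ proves (a).

From now on we assume B1.

### A.2 Moments of one run

**Lemma A.1** *If $N\ge\tau$, $\varphi\in L^p(\pi)$ and $\pi(\varphi)=0$, then $\|S(\varphi)\|_p\le C\sqrt{N\tau}\,\|\varphi\|_p$. Moreover,*
$$\|S(g)\|_2\le CN\|g\|_2\qquad(g\in L^2(\pi)).\tag{A.3}$$

*Proof.* Let $\|\varphi\|_p=1$ and $u=(I-K)^{-1}\varphi$. We claim that $\|u\|_p\le C\tau$. For $p=2$ this is the definition of $\tau$.

For $p=4$, take $s=\lceil16\tau\rceil$. The map $g\mapsto K^{[s]}g-\pi(g)$ has norm at most $1/8$ on $L^2$ by (2.3), and at most $2$ on $L^\infty$. By the Riesz–Thorin theorem its norm on $L^4$ is at most $1/2$. The function
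$$(I-K^{[s]})u=s^{-1}\sum_{i=1}^s\sum_{j=0}^{i-1}K^j\varphi$$
has mean zero and $L^4$ norm at most $s$. The Neumann series for $u$ thus converges in both $L^2$ and $L^4$, and $\|u\|_4\le2s$. This proves the claim.

Put $u_t=u(X_t)$ and $d_t=u_{t+1}-Ku(X_t)=u_{t+1}-u_t+\varphi(X_t)$. The $d_t$ are martingale differences, and
$$S(\varphi)=u_0-u_T+\sum_{t<T}d_t.$$
Both $X_0$ and $X_T$ have law $\nu\le\pi/p_0$. So the boundary terms have $L^p$ norm at most $C\tau\le C\sqrt{N\tau}$.

Let $p=2$. The event $\{t<T\}$ is determined by $X_0,\dots,X_t$. Orthogonality and (2.4) give
$$\mathbb E\Big(\sum_{t<T}d_t\Big)^2=\frac Na\big(\|u\|_2^2-\|Ku\|_2^2\big)=\frac Na\,\pi\big(\varphi\,(u+Ku)\big)\le CN\tau.$$
This proves the case $p=2$. As $S(I_A)=N$, we have $S(g)=N\pi(g)/a+S(g-\pi(g)I_A/a)$, and (A.3) follows.

Let $p=4$. In the identity
$$y^4-x^4-4x^3(y-x)=(y-x)^2\big((y+x)^2+2x^2\big),$$
take $x=u_0$ and $y=u_1$, and average over the chain started from $\pi$. Since a conditional variance is at most the conditional second moment, we obtain
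$$\mathbb E_\pi[u_0^2d_0^2]\le\mathbb E_\pi[u_0^2(u_1-u_0)^2]\le2\pi(u^3\varphi)\le C\tau^3.$$
Orthogonality and (2.4) now give $\|\sum_{t<T}u_td_t\|_2\le C\sqrt{N\tau^3}$. Next,
$$\sum_{t<T}(u_{t+1}-u_t)^2=u_T^2-u_0^2+2S(u\varphi)-2\sum_{t<T}u_td_t.$$
By (A.3), the right-hand side has $L^2$ norm at most $C(\tau^2+N\tau+\sqrt{N\tau^3})\le CN\tau$. Also $\|S(\varphi^2)\|_2\le CN$, and hence $\|\sum_{t<T}d_t^2\|_2\le CN\tau$. Burkholder's inequality $\|\sum d_t\|_4^2\le C\|\sum d_t^2\|_2$, see [13, Ch. 2], completes the proof. □

Put $D=Y(1)-1$, $\kappa=2/p_0^2$ and $v=v_\ell$. Note that $\mathbb E[D]=0$. The weight $\widetilde w$ is the projection of $1+D$ onto an interval that contains $[1/2,2]$ and lies in $[1/\kappa,\kappa]$. Consequently
$$|\widetilde w-1|\le|D|,\qquad|\widetilde w-1-D|\le|D|\,I_{\{|D|>1/2\}}\le2D^2.\tag{A.4}$$

**Lemma A.2** *There is $C_0=C_0(p_0)\ge1$ such that, for $N\ge C_0\tau$,*
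$$\|D\|_p^p+\|H(1)-1\|_p^p\le Cv,\qquad\|H(f)\|_p\le C\|f\|_p,\tag{A.5}$$
$$\|Y(f)\|_p\le\|f\|_p/(2\kappa)\quad\text{if }\nu'(f)=0.\tag{A.6}$$

*Proof.* We have $Y(f)-\nu'(f)=(a/N)S(\varphi_f)$, where $\varphi_f=fI_B/b-\nu'(f)I_A/a$ has $\pi$-mean zero. By Lemma A.1,
$$\|Y(f)-\nu'(f)\|_p\le C\sqrt{\tau/N}\,\|\varphi_f\|_p\le C\sqrt{\tau/N}\,\|f\|_p.$$
This gives (A.6) for large $C_0$, and $\|Y(f)\|_p\le C\|f\|_p$ in general.

For $f=1$ we have $\|\varphi_1\|_2^2=\pi(A\triangle B)/(ab)$ and $|\varphi_1|\le1/p_0$. Thus $\|D\|_p^p\le Cv$. If $|D|\le1/2$, there is exactly one offspring and $H(1)=1+D$. Otherwise $|H(1)-1-D|\le\kappa\le2\kappa|D|$. In both cases $|H(1)-1|\le C|D|$.

Given the chain, $H(|f|)$ is a sum of independent nonnegative variables $\xi_i$, the last of which carries the Bernoulli rounding factor. Rosenthal's inequality [13, Ch. 2] implies $\mathbb E(\sum\xi_i)^p\le C\big((\sum\mathbb E\xi_i)^p+\sum\mathbb E\xi_i^p\big)$. Therefore
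$$\mathbb E[H(|f|)^p\mid\text{chain}]\le C\big(Y(|f|)^p+\kappa^{p-1}Y(|f|^p)\big).$$
By (A.1) and the bound on $Y$, the expectation of the right-hand side is at most $C\|f\|_p^p$. □

### A.3 Distribution of the seeds

For $s\in\{0,2\}$ define the measure
$$m_\ell^{(s)}(f)=\mathbb E\sum_{i\in\text{generation }\ell}\widetilde\omega_i^{\,s}f(\theta_i).$$
The case $s=0$ governs the cost, and $s=2$ the variance.

**Lemma A.3** *For $s\in\{0,2\}$ and nonnegative $f\in L^2(\nu_\ell)$,*
$$m_\ell^{(s)}(f)\le Ce^{CV_\ell}\big(\nu_\ell(f)+\zeta_\ell\|f\|_2\big).$$

*Proof.* Fix $s$ and omit it. Put
$$x_\ell=m_\ell(1),\qquad y_\ell=\sup\{|m_\ell(f)|:\nu_\ell(f)=0,\ \|f\|_2\le1\}.$$
These numbers are finite, because $m_\ell\le\kappa^\ell\nu_\ell$ by (A.2). We have $x_0=1$ and $y_0=0$. For every constant $c$,
$$|m_\ell(g)|\le x_\ell|\nu_\ell(g)|+y_\ell\|g-c\|_2.\tag{A.7}$$

Let $\Lambda=\widetilde w^{\,s-1}$. By (A.1), $m_{\ell+1}(f)=m_\ell(g)$ with $g(\theta)=\mathbb E_\theta[\Lambda Y(f)]$. From (A.4) and the identity $1/\widetilde w-1=1-\widetilde w+(\widetilde w-1)^2/\widetilde w$, we get
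$$\Lambda\le\kappa,\qquad|\Lambda-1|\le\kappa|D|,\qquad|\Lambda-1-(s-1)D|\le CD^2.$$
With (A.5) and $\mathbb E[D]=0$, this gives
$$\mathbb E[\Lambda Y(1)]\le1+Cv_\ell,\qquad\|\Lambda Y(1)-1\|_2\le C\sqrt{v_\ell}.$$
If $\nu'(f)=0$ and $\|f\|_2\le1$, then (A.1) and (A.6) give
$$|\mathbb E[\Lambda Y(f)]|=|\mathbb E[(\Lambda-1)Y(f)]|\le C\sqrt{v_\ell},\qquad\|\Lambda Y(f)\|_2\le\tfrac12.$$

Conditional expectation contracts $L^2$, so (A.7) yields
$$x_{\ell+1}\le(1+Cv_\ell)x_\ell+C\sqrt{v_\ell}\,y_\ell,\qquad y_{\ell+1}\le C\sqrt{v_\ell}\,x_\ell+\tfrac12y_\ell.\tag{A.8}$$
Squaring, and using $v_\ell\le1$ and Young's inequality, we find
$$x_{\ell+1}^2\le(1+Cv_\ell)x_\ell^2+(\tfrac12+Cv_\ell)y_\ell^2,\qquad y_{\ell+1}^2\le Cv_\ell x_\ell^2+\tfrac12y_\ell^2.$$
Hence $x_\ell^2+y_\ell^2\le e^{CV_\ell}$. Iterating the second inequality of (A.8) then gives $y_\ell\le Ce^{CV_\ell}\zeta_\ell$. The claim follows from (A.7). □

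### A.4 Variance and cost

We restore the level indices. Put $R_jf(\theta)=\mathbb E_\theta[H_j(f)]=\mathbb E_\theta[Y_j(f)]$. By (A.1), $\nu_j(R_jf)=\nu_{j+1}(f)$. By Lemma A.2,
$$\|R_j1-1\|_p\le Cv_j^{1/p},\qquad\|R_jf\|_p\le\tfrac12\|f\|_p\quad\text{if }\nu_{j+1}(f)=0.\tag{A.9}$$

*Proof of (b).* Put $f_{\ell+1}=1$ and $f_j=R_jf_{j+1}$ for $j\le\ell$. Then
$$\mathcal M_j=\sum_{i\in\text{generation }j}\widetilde\omega_if_j(\theta_i)$$
is a martingale that ends at $\widehat P_{\ell+1}/P_{\ell+1}$. Let $\xi_j=H_j(f_{j+1})-1$. The seeds of a generation evolve independently given the past, so
$$\mathbb E(\mathcal M_{j+1}-\mathcal M_j)^2=m_j^{(2)}\big(\theta\mapsto\mathbb V_\theta[\xi_j]\big).$$
Bounding the conditional variance by $\mathbb E_\theta[\xi_j^2]$ and applying Lemma A.3, we obtain
$$\mathbb V[\mathcal M_{\ell+1}]\le\mathbb V_\mu[f_0]+Ce^{CV_\ell}\sum_{j\le\ell}\big(\|\xi_j\|_2^2+\zeta_j\|\xi_j\|_4^2\big).\tag{A.10}$$

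By (A.9), $\|f_j-1\|_p\le Cv_j^{1/p}+\frac12\|f_{j+1}-1\|_p$. Minkowski's inequality gives $\sum_j\|f_j-1\|_p^p\le CV_\ell$. In particular $\mathbb V_\mu[f_0]\le CV_\ell$. Since $\xi_j=(H_j(1)-1)+H_j(f_{j+1}-1)$, (A.5) gives $\sum_j\|\xi_j\|_p^p\le CV_\ell$.

Young's convolution inequality gives $\sum_{j\le\ell}\zeta_j^2\le4V_\ell$. By the Cauchy–Schwarz inequality, the sum in (A.10) is therefore at most $CV_\ell$. Thus $\mathbb V[\mathcal M_{\ell+1}]\le CV_\ell e^{CV_\ell}\le e^{2CV_\ell}-1$.

*Proof of (c).* This time let $\mathcal M_{\ell+1}=\widehat P_{\ell+1}/P_{\ell+1}-\widehat P_\ell/P_\ell$, which has mean zero. For $j\le\ell$, its conditional expectations $\mathcal M_j$ have the same form as before, with $f_\ell=R_\ell1-1$ and $f_j=R_jf_{j+1}$ for $j<\ell$. So (A.10) holds with $\xi_\ell=H_\ell(1)-1$ and $\xi_j=H_j(f_{j+1})$ for $j<\ell$.

All the $f_j$ have mean zero. By (A.5) and (A.9),
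$$\|f_j\|_p+\|\xi_j\|_p\le C2^{j-\ell}v_\ell^{1/p}.$$
Moreover $\zeta_j\le2^{\ell-j}\zeta_\ell$ and $\sqrt{v_\ell}\le\zeta_\ell$. The right-hand side of (A.10) is thus at most
$$Ce^{CV_\ell}\sum_{j\le\ell}4^{j-\ell}\big(v_\ell+2^{\ell-j}\zeta_\ell\sqrt{v_\ell}\big)\le Ce^{CV_\ell}\zeta_\ell\sqrt{v_\ell}.$$

*Proof of (d).* Let $S^+$ denote the sum $S$ with $N_\ell+1$ returns, so that it includes the state $X_T$. A chain started at $\theta$ has expected cost at most $f(\theta)=\mathbb E_\theta[S^+(\chi_\ell)]$. By (2.4), $\nu_\ell(f)\le CN_\ell\pi_\ell(\chi_\ell)$. By (A.3), $\|f\|_2\le CN_\ell\|\chi_\ell\|_2$. Lemma A.3 with $s=0$ completes the proof. □
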